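# Justifying SSP Policy-Property Exclusions via Case Distinctions: Margins, Algorithms, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy space of a stochastic shortest path (SSP) problem can be explained by listing which user-provided properties exclude each other. Such a list does not say *why* an exclusion holds. For stochastic policies, one weighted trade-off is always a sufficient reason. For deterministic memoryless policies, one must also distinguish cases according to what the policy does in individual states. We ask how many states a case has to mention. Suppose that $k\ge2$ properties allow at most $H$ decisions in expectation, and remain unsolvable when relaxed by $\varepsilon$, in units of what one decision can change. We show that $O(H^2\log k/\varepsilon^2)$ states per case suffice, for any number of states and actions, and also in cyclic SSPs. For cost properties with $\varepsilon\le 1/9$ and $k\ge(H/\varepsilon)^8$, this is optimal up to a constant. If $H$ and $1/\varepsilon$ are polynomially bounded, all such exclusions of a factored task can be justified in exponential time. Finally, sharing one case distinction among all thresholds of $k$ reachability objectives is much more expensive: for fixed $k\ge4$ and $H\ge2$, the worst case is $\varepsilon^{-k/2\pm O(1)}$ states per case.

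## 1 Introduction

Steinmetz et al. (2024), extending work of Eifler et al. (2020), explain the deterministic policies of an SSP through **exclusions**. The user supplies bounds on reachability probabilities and expected costs, and learns which of them cannot hold together. The user's natural next question is why they cannot.

For stochastic policies, linear-programming duality gives the answer: some weighted sum of the objectives is too large under every policy. For deterministic policies, such a trade-off need not exist. An agent that makes one choice between two goals cannot achieve each with probability $1/2$, although no weighted sum rules this out. The reason here is a case distinction: going left fails one property, and going right fails the other.

Every exclusion can be justified by a tree of such distinctions with a trade-off in each leaf. But the obvious tree asks about every state. Since solvability of property sets is NEXP-complete (Steinmetz et al. 2024), there is little reason to expect anything much smaller. *How many decisions does the reason for an exclusion have to mention?*

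Earlier work does not address this question, as far as we know. Farkas certificates for MDPs cover policies that may randomize (Funke, Jantsch, and Baier 2020; Baier, Chau, and Klüppelholz 2024). For deterministic memoryless policies, there are hardness results and integer programs (Feinberg 2000; Dolgov and Durfee 2005; Delgrange et al. 2020), but we know of no bound on their refutation depth that is independent of the state space. McMahan's (2024; 2025) approximation schemes use policies with memory. Feinberg and Piunovskiy (2019) prove that determinism costs nothing in uniformly absorbing MDPs in which every single state has probability zero. Peng (2026) bounds the loss in a single return when a policy is rounded. Chen et al. (2007) round flows to one outgoing edge per node in graphs without probabilistic transitions.

We show that, for exclusions with a **margin** $\varepsilon$ and an expected **horizon** $H$, the answer does not depend on the size of the task. Depth $O(H^2\log k/\varepsilon^2)$ suffices for $k\ge2$ properties, and one linear program per node identifies the state to ask about (Sections 3 and 4). We then bound the depth of a single tree that serves all thresholds of $k$ reachability objectives (Section 5). Section 6 shows that the first bound is tight for sufficiently many cost properties, and that the second has the right exponent of $\varepsilon$ up to an additive constant.

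## 2 Background

### 2.1 SSPs and Policy Properties

An SSP has a finite state set $\mathcal S$, an initial state $s_0$, goal states, finitely many actions, and transition probabilities $\mathcal T(s,a,s')$. As in Steinmetz et al. (2024), termination is a choice. The **options** of a state are its applicable actions and, in a goal state, the option $\bot$ of terminating, with $\mathcal T(s,\bot,\cdot)=0$. The set $\mathcal D$ of **decision states** contains the states with at least two options.

A **policy** $\pi$ selects one option in each state that has any. Policies are thus deterministic and memoryless unless we say otherwise. A policy is **$s$-proper** if its run from $s$ ends with $\bot$ almost surely. For costs $c(s,a)\ge0$, its expected total cost from $s$ is $J_c^\pi(s)$.

A **property** $\phi$ consists of costs $c_\phi\ge0$ and a bound $\beta_\phi$. It is satisfied if $J^\pi_\phi(s_0):=J^\pi_{c_\phi}(s_0)\le\beta_\phi$. This covers cost properties directly. A **reachability property** asks to terminate in a state satisfying a condition $G$ with probability at least $\alpha$. We express it by charging 1 for terminating outside $G$, with bound $1-\alpha$.

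A property set is **solvable** if some $s_0$-proper policy satisfies all its members. A set $\Phi$ **excludes** $\Psi$ iff $\Phi\cup\Psi$ is unsolvable. It therefore suffices to justify unsolvability.

### 2.2 Flows

A **flow** is a vector $x\ge0$, indexed by state-option pairs, such that for all $s$,

$$x_s:=\sum_a x_{s,a}=[s=s_0]+\sum_{s',a}x_{s',a}\,\mathcal T(s',a,s).$$

Summing over $s$ gives $\sum_s x_{s,\bot}=1$. The expected execution counts of an $s_0$-proper policy form a flow, and the policy's expected cost is $c\cdot x$ (Altman 1999). Let $K(\Phi)$ be the set of flows with $c_\phi\cdot x\le\beta_\phi$ for all $\phi\in\Phi$. This is the usual relaxation to stochastic policies.

## 3 Justifications for Exclusions

### 3.1 Cases and Trade-Offs

A **case** $\rho$ assigns options to some decision states. A flow **obeys** $\rho$ if $x_{s,a}=0$ whenever $s\in\operatorname{dom}\rho$ and $a\ne\rho(s)$. Let $K(\Phi,\rho)$ be the set of flows in $K(\Phi)$ that obey $\rho$.

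In a **case tree**, each inner node asks about a decision state not asked above it, and has one child per option of that state. Each node thus represents a case.

**Definition 1** (Justification). A **justification** of $\Phi$ is a case tree such that $K(\Phi,\rho)=\emptyset$ at every leaf $\rho$.

By Farkas' lemma, the leaf condition holds iff there are weights $w_\phi\ge0$ and a function $v:\mathcal S\to\mathbb R$ with $v(s_0)>\sum_\phi w_\phi\beta_\phi$ and

$$v(s)\le\sum_\phi w_\phi c_\phi(s,a)+\sum_{s'}\mathcal T(s,a,s')\,v(s')$$

for all pairs $(s,a)$ that $\rho$ permits. A leaf therefore states a single-objective fact, certified by $v$: *every policy making these decisions has a higher weighted cost than the properties allow.* The depth of the tree bounds the number of decisions such a statement mentions.

**Proposition 1.** *$\Phi$ is unsolvable iff it has a justification.*

*Proof.* If $\pi$ solves $\Phi$, its decisions lead to a leaf $\rho$, and its flow lies in $K(\Phi,\rho)$. Conversely, ask about all decision states. A flow in $K(\Phi,\rho)$ at a leaf then uses at most one option per state, and Theorem 2 below turns it into a policy solving $\Phi$. ∎

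The questions must be chosen adaptively. Consider a complete binary tree of $H$ successive decisions, where the last decision selects one of two goals. Require each goal with probability $1/2$. Following the policy from $s_0$ gives a justification of depth $H$. A fixed list of questions must instead include all $2^{H-1}$ last-level states, since a flow can split in any omitted one.

### 3.2 Horizons and Margins

**Definition 2** (Horizon). A number $H\ge1$ is a **horizon** of $\Phi$ if $\sum_{s\in\mathcal D}x_s\le H$ for all $x\in K(\Phi)$.

This holds in acyclic tasks with at most $H$ decisions per run. It also holds in any task if $\Phi$ bounds by $H-1$ a cost function charging at least 1 per action. Cycles, dead ends, and improper policies are all permitted.

Relaxing a cost bound by $\varepsilon$ needs a unit. A **stake** of $\phi$ is any $\Delta_\phi>0$ such that

$$|J^\pi_\phi(s)-J^{\pi'}_\phi(s)|\le\Delta_\phi$$

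for every $s$ and all $s$-proper policies $\pi,\pi'$ that differ only in $s$. For reachability properties, we always take $\Delta_\phi=1$. A bound on plan cost may have a very large stake, so we let the user optionally designate one cost property as the **budget**, which needs no stake.

**Definition 3** (Margin). The set $\Phi^\varepsilon$ results from $\Phi$ by doubling the bound of the budget, if there is one, and raising every other bound $\beta_\phi$ by $\varepsilon\Delta_\phi$. The set $\Phi$ has **margin** $\varepsilon$ if $\Phi^\varepsilon$ is unsolvable.

For reachability properties, this means that the conflict survives lowering each required probability by $\varepsilon$. Our main result is the following.

**Theorem 1.** *Every set of $k$ properties with horizon $H$ and margin $\varepsilon>0$ has a justification of depth at most*

$$18\,H^2\ln(k+1)/\varepsilon^2 .$$

## 4 Finding Shallow Justifications

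We first show that a flow which splits only in rarely visited states is nearly matched by a policy. We then show that a few well-chosen questions either remove all flows or leave one of this kind.

### 4.1 Rounding Flows to Policies

For a flow $x$, let $F(x)\subseteq\mathcal D$ be the set of states in which at least two options have positive flow.

Independent randomized rounding (Raghavan and Thompson 1987) can create improper policies in cyclic SSPs. Feinberg and Rothblum (2012) show how to split stochastic policies into mixtures of deterministic ones, but we also need the mixture to be concentrated. We obtain this by weighting policies with a determinant. For deterministic transitions, the result is the random spanning tree distribution (Wilson 1996). Similar weights remove the bias of matrix inversion in Dereziński and Mahoney (2019). The analysis uses the exchangeable-pair technique of Chatterjee (2007).

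**Theorem 2.** *For every flow $x$, there is a random $s_0$-proper policy $\pi$ such that:*

*(a) $\mathbb E\,J^\pi_c(s_0)\le c\cdot x$ for all costs $c\ge0$.*

*(b) For any $k$ properties,*

$$\mathbb E\max\Big\{0,\ \max_\phi\frac{J^\pi_\phi(s_0)-c_\phi\cdot x}{\Delta_\phi}\Big\}\le\sqrt{2\ln(k+1)\sum_{s\in F(x)}x_s^2}.$$

*For rational input, $\pi$ can be sampled in expected time polynomial in the size of $x$ and the flat SSP.*

*Proof.* **The distribution.** Put $\sigma(a|s)=x_{s,a}/x_s$ where $x_s>0$. Let $R$ be the set of states reachable from $s_0$ under $\sigma$. By the flow equations, $x_s>0$ throughout $R$. Let $P$ be the substochastic transition matrix of $\sigma$ on $R$, and let $e$ be the unit row vector of $s_0$.

On $R$, the row vector $(x_s)$ is at least $e+(x_s)P$. Iterating shows that $y:=\sum_{t\ge0}eP^t$ satisfies $y_s\le x_s$. Since all of $R$ is reachable, $\sum_tP^t$ converges, and $y(I-P)=e$. The cost of $\sigma$ is

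$$J_c^\sigma:=\sum_{s\in R}\sum_a y_s\,\sigma(a|s)\,c(s,a)\le c\cdot x.$$

Consider the policies that choose an option in the support of $\sigma$ at each state of $R$, with arbitrary fixed choices elsewhere. Let $P_\pi$ be the transition matrix of such a policy on $R$. Give $\pi$ the probability

$$\mu(\pi)=\frac{\det(I-P_\pi)}{\det(I-P)}\prod_{s\in R}\sigma(\pi(s)|s).$$

For any substochastic $Q$, we have $\det(I-Q)\ge0$, with strict inequality iff $Q^t\to0$. Indeed, the eigenvalues lie in the unit disk, the non-real ones come in conjugate pairs, and the spectral radius is an eigenvalue. So $\mu\ge0$, and every policy of positive probability is $s$-proper for all $s\in R$.

The probabilities sum to 1 because the determinant is linear in each row. For the same reason, the probability of any partial assignment is given by the same formula, with only the assigned rows of $P$ replaced and the product taken over the assigned states. Hence $\pi$ can be sampled one state at a time.

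**Resampling one state.** For costs $c\ge0$ and $s\in R$, define

$$B_s(\pi)=J_c^\pi(s)-\sum_a\sigma(a|s)\Big(c(s,a)+\sum_{s'}\mathcal T(s,a,s')J_c^\pi(s')\Big).$$

From $y(I-P)=e$ we get

$$J_c^\pi(s_0)-J_c^\sigma=\sum_{s\in R}y_sB_s(\pi).\tag{1}$$

Fix $s$, and condition on the choices of $\pi$ outside $s$. Their transition matrix $Q$ on $R\setminus\{s\}$ satisfies $Q^t\to0$. Write $\pi_a$ for the completion that chooses $a$ in $s$. Start $\pi_a$ in $s$ and run it until it terminates or returns to $s$. Let $q_a$ be the probability that it terminates first, and let $r_a\in[0,\infty)$ be the expected cost of this excursion.

Taking the Schur complement gives $\det(I-P_{\pi_a})=q_a\det(I-Q)$. So the conditional probability of $\pi(s)=a$ is

$$p_a=\sigma(a|s)\,q_a/Z,\qquad Z=\sum_a\sigma(a|s)\,q_a\in(0,1].$$

For $p_a>0$, put $U_a=J_c^{\pi_a}(s)=r_a/q_a$. Let $h_s$ be the probability that the run from $s_0$ visits $s$. It does not depend on the choice in $s$. For $p_a,p_b>0$, it follows that

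$$J_c^{\pi_b}(s_0)-J_c^{\pi_a}(s_0)=h_s\,(U_b-U_a).\tag{2}$$

Executing $a$ once in $s$ and then following $\pi_b$ costs $r_a+(1-q_a)U_b$. Therefore

$$B_s(\pi_b)=\sum_a\sigma(a|s)(q_aU_b-r_a)\le Z\sum_{a:\,p_a>0}p_a(U_b-U_a),\tag{3}$$

where we dropped the nonpositive terms with $q_a=0$.

**Part (a).** The right side of (3) has mean zero when $b$ is drawn from $p$. So $\mathbb E B_s\le0$, and (1) gives (a). Applying (a) to the cost function that counts visits to $s$ also gives $\mathbb E h_s\le x_s$.

**Part (b).** Rescale the costs so that all stakes are 1. Read $B_s$ and $U_a$ as vectors with one coordinate per property, and put $z_\phi=J^\pi_\phi(s_0)-J^\sigma_{c_\phi}$. For $\theta>0$, let

$$L(z)=\frac1\theta\ln\Big(1+\sum_\phi \exp(\theta z_\phi)\Big).$$

This function is convex, has a nonnegative gradient, and is at least the maximum in (b). Moreover $u^\top\nabla^2L\,u\le\theta\|u\|_\infty^2$, since the left side is $\theta$ times the variance of a random variable with values among $0$ and the $u_\phi$. By convexity and (1),

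$$L(z)\le L(0)+\nabla L(z)\cdot z=\frac{\ln(k+1)}\theta+\sum_{s\in R} y_s\,\nabla L(z)\cdot B_s .$$

Condition again on the choices outside $s$, and write $z^a$ for the value of $z$ under $\pi_a$. By (3) and $\nabla L\ge0$, the conditional mean of $\nabla L(z)\cdot B_s$ is at most

$$Z\sum_{a,b}p_ap_b\,\nabla L(z^b)\cdot(U_b-U_a)=\frac Z2\sum_{a,b}p_ap_b\,\big(\nabla L(z^b)-\nabla L(z^a)\big)\cdot(U_b-U_a).$$

Here $z^b-z^a=h_s(U_b-U_a)$ by (2), and $\|U_b-U_a\|_\infty\le1$ by the definition of stakes. So the expression is at most $\theta h_s/2$. It is zero if $s\notin F(x)$. Using $y_s\le x_s$ and $\mathbb Eh_s\le x_s$, we obtain

$$\mathbb E L(z)\le\frac{\ln(k+1)}\theta+\frac\theta2\sum_{s\in F(x)}x_s^2 .$$

Taking the infimum over $\theta$ proves (b). ∎

For a given horizon $H$, define

$$\delta(\varepsilon,k)=\frac{\varepsilon^2}{18H\ln(k+1)}.$$

**Corollary 1.** *Let $\Phi$ have at most $k$ properties and horizon $H$. If some $x\in K(\Phi)$ has $x_s\le\delta(\varepsilon,k)$ for all $s\in F(x)$, then the random policy of Theorem 2 solves $\Phi^\varepsilon$ with probability at least $1/6$.*

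*Proof.* We have $\sum_{s\in F(x)}x_s^2\le H\delta(\varepsilon,k)$, so the bound in (b) is at most $\varepsilon/3$. By Markov's inequality, the probability of violating some relaxed property other than the budget is at most $1/3$. By (a), the probability of exceeding the doubled budget is at most $1/2$. ∎

### 4.2 Choosing the States to Ask About

Fix $\delta>0$. Call a flow **light** for $\rho$ if $x_s\le\delta$ for all $s\in\mathcal D\setminus\operatorname{dom}\rho$.

Each flow in $K(\Phi)$ has at most $H/\delta$ decision states with $x_s>\delta$. This does not bound the number of questions, because after each answer the next flow may concentrate on different states. We prevent this by selecting flows that minimize

$$W_\rho(x)=\sum_{s\in\operatorname{dom}\rho}x_s+\sum_{s\in\mathcal D\setminus\operatorname{dom}\rho}\max\{0,\ x_s-\delta\}.$$

Let $K$ be a convex set of flows. A node $\rho$ asking about $s$ is a **$K$-split** if $x_s>\delta$ for some $x$ that minimizes $W_\rho$ among the flows in $K$ obeying $\rho$.

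**Lemma 1.** *If $\sum_{s\in\mathcal D}x_s\le H$ for all $x\in K$, then every path of a case tree contains at most $H/\delta$ many $K$-splits.*

*Proof.* Let $\rho_1\subset\dots\subset\rho_j$ be the $K$-splits on a path. Let $s_i$ be the state asked at $\rho_i$, let $x^i$ be the associated minimizer, and put $m_i=W_{\rho_i}(x^i)$.

Obtain $\tilde W$ from $W_{\rho_i}$ by replacing $\max\{0,x_{s_i}-\delta\}$ with $x_{s_i}-\delta$. This function is convex and agrees with $W_{\rho_i}$ near $x^i$. So $x^i$ is a local, and hence a global, minimizer of $\tilde W$ among the flows in $K$ obeying $\rho_i$.

For $i<j$, the flow $x^{i+1}$ is one of those flows. Since $s_i\in\operatorname{dom}\rho_{i+1}$, we also have $W_{\rho_{i+1}}\ge\tilde W+\delta$ on all flows. Hence

$$m_{i+1}\ge\tilde W(x^{i+1})+\delta\ge m_i+\delta .$$

Finally, $m_1\ge0$, and $m_j\le H-\delta$ because $s_j$ contributes only $x^j_{s_j}-\delta$. Thus $j\delta\le H$. ∎

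Algorithm 1 makes only $K(\Phi)$-splits. Its minimization step is a linear program.

---

**Algorithm 1:** JUSTIFY($\rho$), first called with the empty case.

**Input:** SSP, property set $\Phi$, threshold $\delta$

**Output:** A justification of $\Phi$, or a light flow in $K(\Phi)$

```
1: if K(Φ,ρ) is empty then return a leaf
2: x ← a minimizer of W_ρ over K(Φ,ρ)
3: if x is light for ρ then stop all calls and output x
4: pick a decision state s outside dom ρ with x_s > δ
5: return a node asking about s, with the child
       JUSTIFY(ρ ∪ {s ↦ a}) for each option a of s
```

---

*Proof of Theorem 1.* Run Algorithm 1 with $\delta=\delta(\varepsilon,k)$. By Lemma 1, its recursion depth is at most $H/\delta=18H^2\ln(k+1)/\varepsilon^2$. Suppose it stops in line 3. The flow $x$ obeys $\rho$, so $F(x)$ is disjoint from $\operatorname{dom}\rho$. Corollary 1 then makes $\Phi^\varepsilon$ solvable, contradicting the margin. So the algorithm returns a justification. ∎

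### 4.3 Computing Explanations

The algorithm does not need to know the stakes. It can also be run without knowing whether $\Phi$ has a margin: it either proves $\Phi$ unsolvable or supplies a flow from which a solution of $\Phi^\varepsilon$ can be sampled.

**Corollary 2.** *Suppose we are given a factored task, properties $\Omega$, a subset $\Phi\subseteq\Omega$, a horizon $H$ of $\Phi$, and $\varepsilon>0$, with $H$ and $1/\varepsilon$ polynomially bounded. In deterministic exponential time, one can compute a family of justified exclusions of $\Phi$ that includes every $\Psi\subseteq\Omega$ for which $\Phi\cup\Psi$ has margin $\varepsilon$.*

*Proof.* Every $\Phi\cup\Psi$ has horizon $H$. Run Algorithm 1 on each of these sets, with a rational $\delta$ between $\delta(\varepsilon,|\Omega|)/2$ and $\delta(\varepsilon,|\Omega|)$. Depth and branching are polynomial, so each run solves exponentially many linear programs of exponential size. ∎

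Under these assumptions, distinguishing solvable sets from sets with a margin is thus in EXP, like SSP planning itself.

## 5 One Tree for All Exclusions

Besides testing property sets individually, Steinmetz et al. (2024) precompute the deterministic Pareto frontier, which answers all threshold queries. The analogue for justifications is one case tree that works for all thresholds. Only the trade-offs in its leaves would depend on the query.

Fix conditions $G_1,\dots,G_k$. Let $\Phi_0$ be empty or consist of a budget. For $\alpha\in[0,1]^k$, let $\Phi_\alpha$ extend $\Phi_0$ by the reachability properties $(G_i,\alpha_i)$. A case tree is **$\varepsilon$-universal** if it justifies every $\Phi_\alpha$ of margin $\varepsilon$.

Applying Lemma 1 to each point of a threshold grid would multiply the depth by about $\varepsilon^{-k}$. Convexity nearly halves this exponent. We use the geometric device behind the polytope approximations of Dudley (1974) and Bronshteyn and Ivanov (1975).

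**Lemma 2.** *For $0<\eta\le1$, there is a family of $O_k(\eta^{-(k+1)/2})$ closed Euclidean balls with the following property. If $C\subseteq[0,1]^k$ is compact and convex, and $t\in[0,1]^k$ is not within distance $\eta$ of $C$, then some ball contains $t$ and misses $C$.*

*Proof.* As centers, take a $(\sqrt\eta/2)$-net of the sphere of radius $\sqrt k+1$ about the origin. It can be chosen with $O_k(\eta^{-(k-1)/2})$ points. As radii, take the multiples of $\eta/2$ up to $2\sqrt k+3$. The largest balls contain the cube, which handles $C=\emptyset$.

Otherwise, let $q$ be the point of $C$ nearest to $t$, and put $u=(t-q)/\|t-q\|$. The ray from $t$ in direction $u$ meets the sphere after a distance of at least 1. Let $p$ be a net point within $\sqrt\eta/2$ of the meeting point. Then $a:=u\cdot(p-t)$ lies in $[1/2,\,2\sqrt k+1]$, and

$$\|p-t\|\le\sqrt{a^2+\eta/4}\le a+\eta/4 .$$

Every $q'\in C$ satisfies $u\cdot q'\le u\cdot q$, so $\|p-q'\|\ge u\cdot(p-q)>a+\eta$. A radius in $[a+\eta/4,\ a+3\eta/4]$ therefore works. ∎

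**Theorem 3.** *If $\Phi_0$ has horizon $H$ and $0<\varepsilon\le1$, there is an $\varepsilon$-universal tree of depth $O_k(H^2\varepsilon^{-(k+5)/2})$.*

*Proof.* Put $\eta=\varepsilon/2$ and $\delta=\delta(\eta,k+1)$. Let $f_i(x)\in[0,1]$ be the flow terminating in states that satisfy $G_i$. For each ball $B$ of Lemma 2, consider the convex set

$$K^B=\{x\in K(\Phi_0): f(x)\in B\}.$$

At a node $\rho$, look for a ball $B$ such that $K^B$ contains flows obeying $\rho$, but none of them is light for $\rho$. If there is no such ball, make the node a leaf. Otherwise, make a $K^B$-split. The required minimizer exists because $W_\rho$ and $f$ depend only on the flows at decision states and on the terminating flows, and the projection of $K(\Phi_0,\rho)$ onto these coordinates is a bounded polyhedron.

By Lemma 1, each ball is used at most $H/\delta$ times on a path. This gives the depth bound.

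Now suppose that some leaf $\rho$ has a flow $x\in K(\Phi_\alpha,\rho)$. Let $C$ be the image under $f$ of the light flows in $K(\Phi_0,\rho)$. It is a polytope. Because $\rho$ is a leaf, every ball containing $f(x)$ meets $C$. By Lemma 2, some light flow $x'\in K(\Phi_0,\rho)$ has $f_i(x')\ge\alpha_i-\eta$ for all $i$. Corollary 1, applied to these lowered thresholds with relaxation $\eta$, shows that $\Phi_\alpha^\varepsilon$ is solvable. So the tree justifies every $\Phi_\alpha$ of margin $\varepsilon$. ∎

## 6 Lower Bounds

All tasks in this section are acyclic and have no budget. Their goal states are exactly the final states, in which no action applies. Reachability conditions are single Boolean facts set by the last transition.

### 6.1 Individual Exclusions

The first two constructions adapt the random sign vectors used for discrepancy lower bounds (see Spencer 1985). The third adapts Jeroslow's (1974) parity example.

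**Theorem 4.** *Let $H\ge1$ be an integer and $0<\varepsilon\le1/9$. In each of the following settings, there is a task with a property set of horizon $H$ and margin $\varepsilon$ whose justifications all have the stated size. The implied constants are absolute.*

*(a) For any $k\ge(H/\varepsilon)^8$, with $k$ cost properties of stake 1: depth $\Omega(H^2\ln k/\varepsilon^2)$, and $k^{\Omega(H^2/\varepsilon^2)}$ leaves.*

*(b) For any $k\ge\varepsilon^{-8}$, with $k$ reachability properties: depth $\Omega(H\ln k/\varepsilon^2)$.*

*(c) With two reachability properties: depth $\Omega(H/\varepsilon)$.*

*Proof.* **(a)** Set

$$r=\lfloor(\ln k)/5\rfloor,\quad m=\lfloor1/(9\varepsilon)\rfloor,\quad N=rm^2H,\quad n=NH,\quad t=rmH/2 .$$

Then $r\ge(\ln k)/10$, $m\ge1/(18\varepsilon)$, and $11^r\le\sqrt k$. Also $n\le\sqrt k$, because $r$ and $m^2H^2$ are each at most $k^{1/4}$.

We first find $M_1,\dots,M_k\in\{\pm1\}^n$ such that every $z\in\{\pm1\}^n$ has $M_j\cdot z\ge t$ for some $j$. Divide the coordinates into $r$ blocks of length $\ell=m^2H^2$. A sum $Y$ of $\ell$ independent fair signs has $\mathbb EY^2=\ell$ and $\mathbb EY^4\le3\ell^2$. The Paley–Zygmund inequality and symmetry give $\Pr[Y\ge\sqrt\ell/2]\ge3/32>1/11$.

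So for fixed $z$, a uniformly random $M_j$ has $M_j\cdot z\ge t$ with probability at least $11^{-r}$. All $k$ independent vectors fail with probability at most $\exp(-k11^{-r})\le \exp(-n)$. A union bound over the $2^n$ choices of $z$ proves that suitable vectors exist.

The task has $H$ layers of $N$ states, identified with the $n$ coordinates. The single initial action leads to a uniformly random state of the first layer. Each layer state $s$ has two actions, labeled $z_s=\pm1$. Both lead to a uniformly random state of the next layer, or to the goal after the last layer. Property $j$ charges $(1+M_j(s)z_s)/2$, so it has stake 1. Its bound is

$$\beta=\frac H2+\frac t{4N}=\frac H2+\frac1{8m}.$$

Each layer state is visited with probability $1/N$, so policy $z$ has $j$-th cost $H/2+M_j\cdot z/(2N)$. For some $j$, this is at least $\beta+1/(8m)>\beta+\varepsilon$. The set therefore has margin $\varepsilon$.

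For a case $\rho$, put $Y_j(\rho)=\sum_{s\in\operatorname{dom}\rho}M_j(s)\rho(s)$. If all $Y_j(\rho)\le t/2$, then the flow that obeys $\rho$ and splits evenly elsewhere meets all bounds. Such a case cannot be a leaf.

Walk down a justification using fair coins as answers. Stop at a leaf or after $d=\lfloor t^2/(16\ln k)\rfloor$ steps. Each $Y_j$ is a martingale with increments in $[-1,1]$. By Azuma's inequality, it ends above $t/2$ with probability at most $k^{-2}$. So the walk ends at an inner node of depth $d$ with probability at least $1/2$. The tree thus has at least $\max\{2,2^d\}$ leaves, and its depth is at least

$$d+1>\frac{r^2m^2H^2}{64\ln k}=\Omega(H^2\ln k/\varepsilon^2).$$

**(b)** Start from the construction in (a) with one layer, and use the resulting values of $N,t,d,\beta$. Let each sign action end the run, making fact $j$ true iff its former $j$-th cost was 0. Require each fact with probability $1-\beta$.

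Now replace each of the $N$ states by a chain of $H$ states. Every chain state offers the two sign actions. All but the last also offer *wait*, which moves along the chain. A policy still determines one sign per chain, so the margin is unchanged, and $H$ is a horizon.

Answer questions as follows. If the question completes a chain, meaning that all its other states have been asked, answer with a fair random sign. Otherwise answer *wait*, or $+1$ in the last state of the chain. A completed chain then has exactly the random sign. In an incomplete chain, the flow can reach an unasked state and split there in any proportion.

The martingale argument of (a) now applies to the completed chains. With positive probability, the walk reaches no leaf before $d+1$ chains are complete. This takes $(d+1)H=\Omega(H\ln k/\varepsilon^2)$ questions.

**(c)** Use $N$ such chains, where $N\ge1/(4\varepsilon)$ is the largest odd integer below $1/(2\varepsilon)$. Require each sign with probability $1/2$. Every policy misses one threshold by at least $1/(2N)>\varepsilon$.

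Answer as in (b), but alternate the signs of completed chains. While some chain is incomplete, each sign has at most $(N-1)/2$ completed chains. The remaining flow can then bring both probabilities to $1/2$. So all $NH$ decision states must be asked. ∎

Part (a) matches Theorem 1. Part (c) shows that, already for two properties, neither the horizon nor the margin can be dropped.

### 6.2 Universal Trees

**Theorem 5.** *For every $k\ge4$ and $0<\varepsilon\le1/(20\sqrt k)$, there is a task with at most two decisions per run and $k$ reachability objectives in which every $\varepsilon$-universal tree has depth $\Omega_k(\varepsilon^{-(k-3)/2})$.*

*Proof.* Put $\gamma^2=20\sqrt k\,\varepsilon\le1$. By a packing argument, the nonnegative orthant of $\mathbb R^{k-2}$ contains $M=\Omega_k(\gamma^{-(k-3)})$ unit vectors $u_1,\dots,u_M$ at pairwise distance at least $\gamma$. Thus $u_i\cdot u_j\le1-\gamma^2/2$ for $i\ne j$.

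The initial action leads uniformly to one of $N\ge M/\varepsilon$ entry states. Each entry state chooses one of $M$ hubs. Hub $j$ chooses *left* or *right* and ends the run. The first $k-2$ facts become true with the probabilities given by $u_j$. The last two facts record *left* and *right*. Consider the thresholds

$$\alpha^j=\big((1-\varepsilon)u_j,\ 1/3,\ 1/3\big).$$

Each $\Phi_{\alpha^j}$ has margin $\varepsilon$. To see this, suppose a policy meets the relaxed thresholds and avoids hub $j$ with probability $p$. Taking the inner product of its first $k-2$ probabilities with $u_j$ gives

$$1-p\gamma^2/2\ \ge\ 1-\varepsilon-\varepsilon\|u_j\|_1\ \ge\ 1-2\sqrt k\,\varepsilon .$$

So $p\le1/5$. The direction not chosen at hub $j$ then has probability at most $1/5<1/3-\varepsilon$, a contradiction.

A case with fewer than $M$ assigned states leaves some hub $j$ unassigned, along with at least a $1-\varepsilon$ fraction of the entry states. Send those entry states to hub $j$, and split evenly there. This flow meets $\alpha^j$. Hence every leaf of a universal tree has depth at least $M$. ∎

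## 7 Conclusion

An exclusion with a margin and a bounded expected horizon has a reason in which each case mentions boundedly many decisions, however large the SSP is. Each case ends in a weighted trade-off, just as for stochastic policies. The required depth grows only logarithmically with the number of properties. A tree shared by all thresholds instead needs a depth whose exponent grows linearly with the number of objectives. This favors computing justifications on demand.

Our bound is tight for sufficiently many cost properties. We have not determined the exact order in two other regimes. For many reachability properties, the upper and lower bounds differ by a factor of $H$. For a constant number of properties, the depth lies between $\Omega(H/\varepsilon)$ and $O(H^2/\varepsilon^2)$. We have also not evaluated how deep Algorithm 1's trees are on planning benchmarks.
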